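# How Large Must the Weights of a Normalized Radial Basis Function Network Be?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A normalized radial basis function network outputs a local average of its weights. This paper determines the kernels for which the weights can be kept as small as the function being approximated. This is possible if and only if the tail index $\alpha$ of the kernel is at least $1$ for elliptical receptive fields, and at least the dimension $d$ for spherical ones. Below these thresholds no fixed weight bound suffices, however many nodes are used. For kernels with regular power tails, networks with weights bounded by $B$ then approximate functions of Hölder smoothness $s<\gamma$ with uniform error of exact order $B^{-s/(\gamma-s)}$, where $\gamma=(d+1)/2-\alpha$ and $\gamma=d-\alpha$, respectively. For elliptical fields the critical smoothness thus jumps from $(d-1)/2$ to $0$ at $\alpha=1$. Consequences for regression estimation are derived.**

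***Index Terms*—Bounded weights, heavy-tailed kernels, nonparametric regression estimation, normalized radial basis function networks, Sobolev multipliers.**

## I. Introduction

Radial basis function (RBF) networks are used in two forms. The standard form is a linear combination of kernels. The normalized form, which goes back to Moody and Darken [11], divides this combination by the sum of the kernels. Its weights have a direct meaning, since each is the value that one node predicts near its center.

A **normalized radial basis function (NRBF) network** on $\mathbb R^d$ is a function

$$f(x)=\frac{\sum_{i=1}^k w_iK_{c_i,A_i}(x)}{\sum_{i=1}^k K_{c_i,A_i}(x)},\qquad K_{c,A}(x)=K\big((x-c)^TA(x-c)\big),\tag{1}$$

with $0/0=0$. We call $K_{c,A}$ a *node* and impose the following conditions.

i) Kernel: $K:[0,\infty)\to[0,1]$ is nonincreasing, $K(0)=1$, and $K(v)>0$ for some $v>0$. We write $\varphi(r)=K(r^2)$.

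ii) Receptive fields: the $A_i$ are arbitrary symmetric positive definite matrices (**elliptical** case), or positive multiples of the identity (**spherical** case).

iii) Weights: $|w_i|\le B$.

We label the elliptical case by $m=1$ and the spherical case by $m=d$. Thus $m$ is the least codimension of a set onto which a receptive field can collapse. The resulting class is denoted by $\mathcal F_m(B)$. The number of nodes, the centers and the eigenvalues are unrestricted.

Every $f\in\mathcal F_m(B)$ satisfies $|f|\le B$. We ask whether, conversely, every function bounded by $B$ can be approximated from $\mathcal F_m(B)$, and if not, how much larger the weights have to be.

The question arises from the work of Krzyżak and Schäfer [8]. Extending results of Xu *et al.* [17], they proved consistency of least squares NRBF estimates with weight bounds $B_n\to\infty$. Their denseness result [8, Lemma 3] is stated for all decreasing kernels, and its proof takes values of the (smoothed) target as weights. This suggests that a fixed $B$ is always enough for bounded responses. However, that proof tacitly assumes $\int K(|y|^2)\,dy<\infty$. Already for the Cauchy kernel in three dimensions, we shall see that no construction with spherical nodes can keep the weights bounded.

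The answer depends on a single number. Consider the condition that for some constant $C$

$$\varphi(r)\le C\,(R/r)^a\,\varphi(R)\qquad\text{for all }0<r\le R.\tag{2}$$

The **tail index** $\alpha\in[0,\infty]$ of $K$ is the infimum of all $a\ge0$ for which (2) holds, with $\inf\emptyset=\infty$. Up to sign, it is a Matuszewska index of $\varphi$ (see [3]).

- Kernels with bounded support and the Gaussian kernel have $\alpha=\infty$.
- The kernel $K(v)=(1+v)^{-\alpha/2}$ has index $\alpha$. The inverse multiquadric corresponds to $\alpha=1$ and the Cauchy kernel to $\alpha=2$.
- A kernel may tend to zero arbitrarily slowly and still have $\alpha=\infty$, if it occasionally drops by large factors.

Denseness of standard RBF networks was proved for integrable kernels by Park and Sandberg [12] and for nonpolynomial kernels by Liao *et al.* [9], with unrestricted weights. For Shepard's interpolation formula and the related regression estimate, the decay exponent $d$ is known to be critical (Farwig [5], Devroye *et al.* [4]). There the nodes are spherical, and both centers and weights are prescribed by the data. The closest quantitative results known to us concern shallow $\mathrm{ReLU}^j$ networks whose weights have $\ell_1$-norm at most $M$. Following Bach [1], Yang and Zhou [18] obtained the rate $M^{-s/(\gamma-s)}$ with $\gamma=(d+1)/2+j$, and Mao *et al.* [10] proved a corresponding Sobolev embedding by the Radon transform.

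Our elliptical exponent is formally the case $j=-\alpha$, but the problem is no longer linear. Every node added to the numerator of (1) also enters the denominator. This is why the formula breaks off at $\alpha=1$, and why numerator and denominator must be constructed together.

Section II states the results. Section III develops the tools, and Section IV completes the proofs.

## II. Thresholds and Rates

Let $\Omega=[0,1]^d$, and let $\|\cdot\|_q$ be the norm of $L_q(\Omega)$, $1\le q\le\infty$. Constants, including those implied by $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $K$, $d$ and the exponents in use. They do not depend on $B$ or on the network.

**Theorem 1:** Let $m\in\{1,d\}$.

a) If $\alpha\ge m$, every continuous $g$ with $|g|\le B$ on a compact set $S$ is a uniform limit on $S$ of networks in $\mathcal F_m(B)$. Every measurable $g$ with $|g|\le B$ is a limit of such networks in $L_q(\mu)$, for every probability measure $\mu$ on $\mathbb R^d$ and every $q<\infty$.

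b) If $\alpha<m$, then $\mathcal F_m(B)$ is relatively compact in $L_q(\Omega)$ for all $B$ and all $q<\infty$. Moreover, there is a Hölder continuous $g$ with $|g|\le1$ such that

$$\inf_{f\in\mathcal F_m(B)}\|f-g\|_1\gtrsim 1/B\qquad(B\ge1).$$

c) If $K$ is not constant on $(0,\infty)$, every continuous function on a compact set is a uniform limit of spherical networks with unrestricted weights.

Thus either the weights need not grow at all, or they must grow at least polynomially in the accuracy. Part c) is an easy counterpart of [9]. It shows that the obstruction in b) is due to the weight bound alone, and it supplies denseness on compact sets for the nonintegrable kernels of [8].

We next determine the growth. Let $\mathcal H^s$, $s>0$, be the unit ball of the Hölder space $C^{j,s-j}(\mathbb R^d)$, where $j=\lceil s\rceil-1$. Put

$$\mathcal E(B)=\sup_{g\in\mathcal H^s}\ \inf_{f\in\mathcal F_m(B)}\|f-g\|_q,\qquad \gamma=\frac{d+m}2-\alpha .$$

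**Theorem 2:** Let $0<\alpha<m$ and $B\ge1$.

a) If $s>\gamma$, then $\mathcal E(B)=0$ for all sufficiently large $B$. If $s<\gamma$, then $\mathcal E(B)\lesssim B^{-s/(\gamma-s)}$. Both statements hold for every $q$.

b) In the elliptical case, let $s<\gamma$ and $1/(1-\alpha)<q\le\infty$. Then $\mathcal E(B)=B^{-s/(\gamma-s)+o(1)}$ as $B\to\infty$. If (2) holds with $a=\alpha$, then

$$\mathcal E(B)\asymp B^{-s/(\gamma-s)}.\tag{3}$$

c) In the spherical case, let $s<\gamma$ and suppose that $K\in C^d$ satisfies

$$K(v)\asymp(1+v)^{-\alpha/2},\qquad |K^{(j)}(v)|\lesssim(1+v)^{-\alpha/2-j}\quad(1\le j\le d).\tag{4}$$

Then (3) holds for every $q$.

Parts a) and b) do not even require $K$ to be continuous.

*Examples:* Take $K(v)=(1+v)^{-\alpha/2}$ and $d=9$, and consider uniform approximation of the Lipschitz ball $\mathcal H^1$ to accuracy $\epsilon$. With elliptical fields, $B=1$ suffices for $\alpha=1$, whereas $B\asymp\epsilon^{-3.01}$ is necessary and sufficient for $\alpha=0.99$. With spherical fields and $\alpha=1$, one needs $B\asymp\epsilon^{-7}$.

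We now turn to regression. Let $(X,Y),(X_1,Y_1),\dots$ be i.i.d., and let $\mu$ be the law of $X$. An estimate $\hat f_n$ based on $n$ observations is strongly (weakly) consistent if it converges to $\boldsymbol E[Y\mid X=\cdot\,]$ in $L_2(\mu)$ almost surely (in probability).

**Corollary 1:** Let $K$ be left-continuous and strictly positive, and fix $B\ge1$. Let $k_n,L_n,R_n\to\infty$ with

$$\frac{k_n}{n}\log\frac{e}{K(4R_n^2L_n)}\to0 .$$

Let $\hat f_n$ minimize the empirical $L_2$-risk, to within $1/n$, over the networks in $\mathcal F_m(B)$ with $k\le k_n$, $|c_i|\le R_n$ and $\lambda_{\max}(A_i)\le L_n$. If $\alpha\ge m$, then $\hat f_n$ is strongly consistent whenever $X$ is bounded and $|Y|\le1$. If $\alpha<m$, there is such a distribution for which no estimate with values in $\mathcal F_m(B)$ is weakly consistent.

**Corollary 2:** Let $X$ be uniform on $\Omega$, and let $Y$ equal $g(X)$ plus independent standard normal noise. Assume (4) and $s<\gamma$, with $0<\alpha<1/2$ in the elliptical case or $0<\alpha<d$ in the spherical case. Then, for $n,B\ge1$,

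$$\inf_{\hat f_n}\sup_{g\in\mathcal H^s}\boldsymbol E\|\hat f_n-g\|_2^2\asymp n^{-2s/(2s+d)}+B^{-2s/(\gamma-s)},$$

where the infimum runs over all estimates with values in $\mathcal F_m(B)$.

The minimax rate is therefore attainable if and only if $B_n\gtrsim n^{(\gamma-s)/(2s+d)}$. In comparison, the conditions of [8, Theorem 1] force $B_n=o(n^{1/4})$. For kernels satisfying (4) with $0<\alpha<1/2$, none of the estimates covered there attains the minimax rate when $s\le(d+2-4\alpha)/6$.

## III. Tools for the Proofs

Let $\mathcal P$ be the set of $m\times d$ matrices with orthonormal rows, and let $dP$ be its rotation invariant probability measure. Nodes are always of the type specified by $m$.

### A. The Cone Generated by the Nodes

Fix a compact set $S$. Let $\mathcal C$ be the closure, in the supremum norm on $S$, of the nonnegative linear combinations of nodes.

**Lemma 1:**

a) If $\nu$ is a finite positive measure on the admissible pairs $(c,A)$, then $\int K_{c,A}\,d\nu\in\mathcal C$.

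b) If $U_1,\dots,U_J\in\mathcal C$, $\inf_S\sum_jU_j>0$ and $|w_j|\le B$, then $\sum_jw_jU_j/\sum_jU_j$ is a uniform limit on $S$ of networks in $\mathcal F_m(B)$.

*Proof:* a) The functions $(c,A)\mapsto(x-c)^TA(x-c)-v$, indexed by $x$ and $v$, lie in a finite-dimensional space. Since $K$ is monotone, the sets $\{(c,A):K_{c,A}(x)>t\}$ form a Vapnik–Chervonenkis (VC) class. By the uniform law of large numbers [7, Ch. 9], finitely supported positive measures approximate $\nu$ uniformly on these sets. Now integrate over $t\in(0,1)$.

b) Approximate each $U_j$ by a combination of nodes with positive rational coefficients, and clear denominators. Realize the integer coefficients by repeating nodes, and give weight $w_j$ to the nodes coming from $U_j$. □

**Lemma 2:** Let $P\in\mathcal P$, and let $h\ge0$ be continuous with compact support in $\mathbb R^m$.

a) If $\kappa(y)=\int\varphi(\lambda|y|)\,\pi(d\lambda)$ for a finite positive measure $\pi$ on $(0,\infty)$, then $x\mapsto(\kappa*h)(Px)$ belongs to $\mathcal C$.

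b) If $\alpha\ge m$, then $x\mapsto h(Px)$ belongs to $\mathcal C$.

c) If $0<\alpha<m$, then $x\mapsto(|\cdot|^{-\alpha}*h)(Px)$ belongs to $\mathcal C$.

*Proof:* a) Apply Lemma 1 a) with the measure $\pi(d\lambda)h(y)\,dy$ and

$$c=P^Ty,\qquad A=\lambda^2\big(P^TP+\epsilon(I-P^TP)\big).$$

Suppose that $S$ and the support of $h$ lie within distance $R$ of the origin. On $S$, the resulting function differs from $(\kappa*h)(Px)$ by at most

$$\sup h\int\!\!\int_{|y|\le2R}\big[K(\lambda^2|y|^2)-K(\lambda^2|y|^2+\lambda^2\epsilon R^2)\big]\,dy\,\pi(d\lambda).$$

This tends to zero with $\epsilon$, since $K$ has at most countably many discontinuities.

For b) and c), put $\Phi_a(r)=\int_0^r\varphi(t)t^{a-1}dt$. We claim that for finite $a$

$$\inf_{r>0}\frac{r^a\varphi(r)}{\Phi_a(r)}=0\qquad\text{if }0<a\le\alpha .\tag{5}$$

The argument is standard in Karamata theory. Suppose that the infimum is $\tau>0$. Monotonicity gives $\Phi_a(r)\ge r^a\varphi(r)/a$, so $\tau\le a$. Since $(\log\Phi_a)'(r)\ge\tau/r$ almost everywhere, for $r\le R$ we have

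$$\varphi(r)\le ar^{-a}\Phi_a(r)\le ar^{-a}(r/R)^\tau\Phi_a(R)\le\frac a\tau(R/r)^{a-\tau}\varphi(R).$$

Hence $\alpha\le a-\tau$, a contradiction.

b) Given $\epsilon,\delta>0$, use (5) to find $r$ with $r^m\varphi(r)\le\epsilon\Phi_m(r)$. Let $\kappa$ be the multiple of $\varphi(r|y|/\delta)$ with integral one over $\{|y|\le\delta\}$. Outside this ball, $\kappa\lesssim\epsilon\delta^{-m}$. Therefore

$$|\kappa*h-h|\le\sup_{|y-y'|\le\delta}|h(y)-h(y')|+C\epsilon\delta^{-m}\textstyle\int h .$$

Let $\epsilon\to0$ and then $\delta\to0$, and use a).

c) Choose $r$ with $r^\alpha\varphi(r)\le\epsilon\Phi_\alpha(r)$, and put

$$\kappa(y)=\frac1{\Phi_\alpha(r)}\int_0^{r/\delta}\varphi(\lambda|y|)\lambda^{\alpha-1}d\lambda=|y|^{-\alpha}\,\frac{\Phi_\alpha(r|y|/\delta)}{\Phi_\alpha(r)}.$$

For $|y|\le\delta$ we have $0\le\kappa(y)\le|y|^{-\alpha}$. For $|y|>\delta$, the inequality $\Phi_\alpha(R)-\Phi_\alpha(r)\le\varphi(r)R^\alpha/\alpha$ with $R=r|y|/\delta$ gives $0\le\kappa(y)-|y|^{-\alpha}\le\epsilon\delta^{-\alpha}/\alpha$. Thus

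$$\big|\kappa*h-|\cdot|^{-\alpha}*h\big|\lesssim\delta^{m-\alpha}\sup h+\epsilon\delta^{-\alpha}\textstyle\int h,$$

and we conclude as in b). □

### B. Sobolev Multipliers Are Limits of Networks

In this subsection $0<\alpha<m$ and $S=\Omega$. Let $H^\gamma$ be the $L_2$-Sobolev space of order $\gamma$ on $\mathbb R^d$. Fix $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi=1$ on $[-1,2]^d$. Let $\mathcal X$ be the real Banach space $L_1\cap L_2$ over $\mathcal P\times\mathbb R^m$, with the sum of the two norms. Define

$$U\sigma(x)=\int_{\mathcal P}\int_{\mathbb R^m}|Px-y|^{-\alpha}\sigma(P,y)\,dy\,dP .$$

Since $\alpha<m$, the operator $U$ maps $\mathcal X$ continuously into $L_{1,\mathrm{loc}}(\mathbb R^d)$. The next lemma is a Radon inversion argument of the kind used in [10].

**Lemma 3:** We have $\|\chi U\sigma\|_{H^\gamma}\lesssim\|\sigma\|_{\mathcal X}$. There is a bounded linear map $V:H^\gamma\to\mathcal X$ with $UVF=\chi F$.

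*Proof:* We use two identities, with constants $b_1,b_2>0$. The first is integration in polar coordinates for $m=1$, and is trivial for $m=d$:

$$\int_{\mathcal P}\int_{\mathbb R^m}H(P^T\xi)\,|\xi|^{d-m}d\xi\,dP=b_1\int_{\mathbb R^d}H(\zeta)\,d\zeta .\tag{6}$$

The second holds for $\psi\in C_c^\infty(\mathbb R^d)$, with $\hat\sigma$ the Fourier transform in $y$:

$$\int\psi\,U\sigma\,dx=b_2\int_{\mathcal P}\int_{\mathbb R^m}|\xi|^{\alpha-m}\,\hat\sigma(P,\xi)\,\hat\psi(-P^T\xi)\,d\xi\,dP.\tag{7}$$

It follows from Fubini's theorem, because the transform of $|y|^{-\alpha}$ is a multiple of $|\xi|^{\alpha-m}$, and the image of $\psi\,dx$ under $P$ has transform $\hat\psi(P^T\xi)$.

Apply (7) to $\chi\psi$. For $|\zeta|\le1$ we have $|\widehat{\chi\psi}(\zeta)|\lesssim\|\psi\|_{H^{-\gamma}}$. As $\alpha>0$, the region $|\xi|\le1$ contributes at most $C\|\sigma\|_{L_1}\|\psi\|_{H^{-\gamma}}$. By the Cauchy–Schwarz inequality and (6), the region $|\xi|>1$ contributes at most

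$$C\|\sigma\|_{L_2}\Big(\int_{|\zeta|>1}|\zeta|^{2\alpha-m-d}\,|\widehat{\chi\psi}(\zeta)|^2d\zeta\Big)^{1/2}\lesssim\|\sigma\|_{L_2}\|\psi\|_{H^{-\gamma}}.$$

The first assertion follows by duality.

For $F\in C_c^\infty(\mathbb R^d)$ put $G=\chi F$, and define

$$\widehat{VF}(P,\xi)=b_3|\xi|^{d-\alpha}\hat G(P^T\xi).$$

By (6), $\|VF\|_{L_2}^2$ is a multiple of $\int|\zeta|^{2\gamma}|\hat G|^2$, so $\|VF\|_{L_2}\lesssim\|F\|_{H^\gamma}$.

Let $\chi$ be supported in $\{|x|\le R\}$. The function $VF(P,\cdot)$ is the convolution of the image of $G\,dx$ under $P$ with the inverse transform of $b_3|\xi|^{d-\alpha}$. The latter is smooth away from the origin and homogeneous of degree $\alpha-d-m$. Hence

$$|VF(P,y)|\lesssim|y|^{\alpha-d-m}\textstyle\int|G|\qquad(|y|\ge2R).$$

This is integrable because $\alpha<d$. Together with the $L_2$-bound it gives $\|VF\|_{\mathcal X}\lesssim\|F\|_{H^\gamma}$. Finally, (6), (7) and Parseval's identity show that $UVF=G$ for a suitable $b_3$. Extend $V$ by continuity. □

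Lemma 3 provides a numerator for any given denominator. For the weights to be bounded, the denominator must in turn dominate that numerator node by node. We achieve this by a fixed point argument, modeled on the iteration of Rubio de Francia [14].

**Lemma 4:** There is a constant $C_0$ with the following property. Let $g$ be bounded and continuous, and suppose that $\|gF\|_{H^\gamma}\le M\|F\|_{H^\gamma}$ for all $F\in H^\gamma$. If $B\ge C_0M$, then $g$ is a uniform limit on $\Omega$ of networks in $\mathcal F_m(B)$.

*Proof:* Put $T\sigma=V(g\chi U\sigma)$. By Lemma 3, $T$ has norm at most $C_0M/2$ on $\mathcal X$ for a suitable $C_0$, and

$$UT\sigma=g\,U\sigma\qquad\text{almost everywhere on }[-1,2]^d.\tag{8}$$

Let $\nu_0(P,y)=\mathbf 1_{\{|y|\le1\}}$. The map $\nu\mapsto\nu_0+|T\nu|/B$ is a contraction of $\mathcal X$. Its fixed point $\nu$ satisfies $\nu\ge\nu_0$ and $|T\nu|\le B\nu$. Hence the functions $\nu_\pm=(\nu\pm T\nu/B)/2$ are nonnegative.

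Let $\rho$ be a smooth radial probability density on $\mathbb R^d$, supported in $\{|x|\le\epsilon\}$ with $\epsilon\le1$. Its image $\rho_0$ under $P$ does not depend on $P$. With $\Gamma=|\cdot|^{-\alpha}*\rho_0$ we have

$$U_\pm(x):=(\rho*U\nu_\pm)(x)=\int\!\!\int\Gamma(Px-y)\,\nu_\pm(P,y)\,dy\,dP .$$

By Lemma 2 c), each function $x\mapsto\Gamma(Px-y)$ lies in $\mathcal C$. It depends continuously and boundedly on $(P,y)$ in the supremum norm, because $\Gamma$ is bounded and uniformly continuous. Since $\mathcal C$ is a closed convex cone, $U_\pm\in\mathcal C$.

The sum $U_++U_-\ge\rho*U\nu_0$ is bounded away from zero on $\Omega$. By (8),

$$\frac{BU_+-BU_-}{U_++U_-}=\frac{\rho*(g\,U\nu)}{\rho*U\nu}\qquad\text{on }\Omega .$$

The left-hand side is a uniform limit of networks in $\mathcal F_m(B)$ by Lemma 1 b). The right-hand side is an average of $g$, with nonnegative weights, over a ball of radius $\epsilon$. It tends to $g$ uniformly on $\Omega$ as $\epsilon\to0$. □

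### C. Bounds for a Single Node

For a node $u$ write $u_*=\inf_\Omega u$. For a network $f$ with nodes $u_i$ write $D=\sum_iu_i$ and $D_*=\sum_i(u_i)_*$. Under (2) the kernel is strictly positive, so $D\ge D_*>0$ on $\Omega$ and $fD=\sum_iw_iu_i$.

**Lemma 5:** Suppose that (2) holds with $0<a<m$. For every node $u=K_{c,A}$ there is $P\in\mathcal P$ such that

$$u(x)\lesssim u_*\big(1+|P(x-c)|^{-a}\big)\qquad(x\in\Omega).\tag{9}$$

For $1<p<m/a$ and $|z|\le1$,

$$\|u\|_p\lesssim u_*,\qquad\int_{\Omega\cap(\Omega-z)}|u(x+z)-u(x)|\,dx\lesssim|z|^{1-1/p}u_* .\tag{10}$$

*Proof:* Let $\lambda$ be the largest eigenvalue of $A$, and let the rows of $P$ be corresponding eigenvectors. The function $r(x)=\lambda^{-1/2}|A^{1/2}(x-c)|$ is $1$-Lipschitz, and $r(x)\ge|P(x-c)|$. Let $R=\max_\Omega r$. Then $u_*=\varphi(\sqrt\lambda R)$ and $R\le r(x)+\sqrt d$ on $\Omega$. By (2),

$$u(x)/u_*\lesssim\big(1+\sqrt d/r(x)\big)^a .$$

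This proves (9). The first bound in (10) follows because $ap<m$.

The set $E_t=\{x\in\Omega:u(x)>tu_*\}$ is convex and has volume $O(t^{-p})$. Consider the points $x$ for which exactly one of $x$ and $x+z$ lies in $E_t$. On each line parallel to $z$, they form a set of length at most $2|z|$. So the integral in (10) is at most

$$Cu_*\int_0^\infty\min(|z|,t^{-p})\,dt\lesssim u_*|z|^{1-1/p}.\qquad\square$$

### D. A Function Nearly Orthogonal to All Elliptical Nodes

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ and $\int\psi=0$.

**Lemma 6:** Let $m=1$, and suppose that (2) holds with $0<a<1$. For every integer $N\ge1$ there is a function

$$\Psi(x)=\sum_{z\in\{0,\dots,N-1\}^d}\xi_z\,\psi(Nx-z),\qquad|\xi_z|\le1,$$

such that $\int\Psi^2\gtrsim1$ and, for every node $u$,

$$\Big|\int u\Psi\Big|\lesssim N^{a-(d+1)/2}\,u_* .\tag{11}$$

We borrow two ideas from discrepancy theory. Only cells on the boundary of a convex set contribute to an integral over it (cf. [2]). A logarithmic loss is avoided by replacing the union bound with a correlation inequality (cf. Gluskin [6]). We use Royen's theorem [13]: under a centered Gaussian law, the probability of an intersection of closed symmetric convex sets is at least the product of their probabilities.

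*Proof:* Let $\mathcal S$ be the class of sets $\Omega\cap\{u>t\}$, where $u$ is a node and $t>0$. It is a VC class of convex sets, and it contains $\emptyset$.

Call $\ell(x)=\theta^Tx-b$ a *unit form* if $|\theta|=1$. Choose a family $\mathcal L$ of $O(N^d)$ unit forms such that every unit form with a zero in $\Omega$ is, on $\Omega$, within $1/N$ of a member of $\mathcal L$. Put $h_j=\sqrt d\,2^{-j}$ for $j\ge0$. For $\ell\in\mathcal L$, let $\mathcal S(\ell,j)$ consist of those $E\in\mathcal S$ for which some unit form $\ell'$ satisfies $|\ell'-\ell|\le1/N$ on $\Omega$ and $|\ell'|\le h_j$ on $E$.

1) *One slab.* Let the $\xi_z$ be independent standard normal variables. Put $W_E=N^{(d+1)/2}\int_E\Psi$ and $x_j=Nh_j$, and let $E,E'\in\mathcal S(\ell,j)$.

Since $\int\psi=0$, only grid cells that meet the boundary of $E$ contribute to $W_E$. By convexity there are $O(N^{d-1})$ of them. Each meets $E$ in volume $O(N^{-d}\min(1,x_j))$. This and Bessel's inequality give

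$$\boldsymbol EW_E^2\lesssim\min(1,x_j)^2,\qquad\boldsymbol E(W_E-W_{E'})^2\le N\,\mathrm{vol}(E\triangle E').$$

All members of $\mathcal S(\ell,j)$ lie in $\Omega\cap\{|\ell|\le h_j+1/N\}$, which has volume $O((1+x_j)/N)$. Apply the covering bound for VC classes [16, Th. 2.6.4] to the uniform distribution on this set. It shows that $\mathcal S(\ell,j)$ is covered by $(2+(1+x_j)/v^2)^C$ balls of radius $v$ in the $L_2$-metric of the process. Dudley's entropy bound [16, Cor. 2.2.8] yields

$$\boldsymbol E\sup_{E\in\mathcal S(\ell,j)}|W_E|\lesssim\int_0^{C\min(1,x_j)}\sqrt{\log\Big(2+\frac{1+x_j}{v^2}\Big)}\,dv\lesssim\min(1,x_j)\sqrt{1+|\log x_j|}.$$

Define

$$Z_\ell=\sum_{j\ge0}h_j^{-a}\sup_{E\in\mathcal S(\ell,j)}\Big|\int_E\Psi\Big| .$$

The $x_j$ form a geometric sequence and $0<a<1$. Therefore

$$\boldsymbol EZ_\ell\lesssim N^{a-(d+1)/2}\sum_jx_j^{-a}\min(1,x_j)\sqrt{1+|\log x_j|}\lesssim N^{a-(d+1)/2}.$$

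2) *All slabs at once.* Each of the $O(N^d)$ events $\{Z_\ell\le2\boldsymbol EZ_\ell\}$ and $\{|\xi_z|\le1\}$ is closed, symmetric and convex in $\xi$, and has probability at least $1/2$. By Royen's theorem, all of them occur with probability at least $2^{-CN^d}$.

On the other hand, bounding the Gaussian density by its maximum gives

$$\boldsymbol P\Big(\sum_z\xi_z^2\le\delta N^d\Big)\le(e\delta)^{N^d/2}.$$

For a small constant $\delta$, this is less than $2^{-CN^d}$. We may thus fix $\xi$ in all the events with $\sum_z\xi_z^2>\delta N^d$. In particular, $\int\Psi^2\gtrsim1$.

3) *From level sets to nodes.* Let $u$ be a node, and let $\ell'(x)=P(x-c)$ be as in (9). If $\ell'$ has no zero in $\Omega$, translate its zero set until it touches $\Omega$, which decreases $|\ell'|$ on $\Omega$. Now $|\ell'|\le\sqrt d$ on $\Omega$, so (9) gives $u\le C_1u_*|\ell'|^{-a}$ there.

Choose $\ell\in\mathcal L$ within $1/N$ of $\ell'$. The set $E_t=\Omega\cap\{u>tu_*\}$ belongs to $\mathcal S(\ell,0)$ for every $t>0$, and to $\mathcal S(\ell,j)$ for $t\ge C_1h_j^{-a}$. Splitting the integral at these values of $t$, we obtain

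$$\Big|\int u\Psi\Big|\le u_*\int_0^\infty\Big|\int_{E_t}\Psi\Big|\,dt\lesssim u_*Z_\ell ,$$

which proves (11). □

## IV. Proofs of the Theorems

*Proof of Theorem 1:* a) Let $z_1,\dots,z_J\in S$ be a $\delta$-net of $S$. On $S$, the function

$$U_j(x)=\exp(2\lambda z_j^Tx-\lambda|z_j|^2)$$

has the form $h(Px)$ required in Lemma 2, both for $m=1$ and for $m=d$. Hence $U_j\in\mathcal C$. By Lemma 1 b),

$$\frac{\sum_jg(z_j)U_j(x)}{\sum_jU_j(x)}=\frac{\sum_jg(z_j)e^{-\lambda|x-z_j|^2}}{\sum_je^{-\lambda|x-z_j|^2}}$$

is a uniform limit of networks in $\mathcal F_m(B)$. For $x\in S$, the points with $|z_j-x|>2\delta$ carry a fraction at most $Je^{-3\lambda\delta^2}$ of the denominator. Letting $\lambda\to\infty$ and then $\delta\to0$ proves the first assertion. The second follows from Lusin's theorem, because the networks are bounded by $B$ on all of $\mathbb R^d$.

b) Fix $a\in(\alpha,m)$ and $p\in(1,m/a)$, and put $\beta=1-1/p$. For $f\in\mathcal F_m(B)$ we have the identity

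$$\big(f(x+z)-f(x)\big)D(x+z)=\sum_i\big(w_i-f(x)\big)\big(u_i(x+z)-u_i(x)\big).$$

Since $D\ge D_*$ on $\Omega$, (10) gives

$$\int_{\Omega\cap(\Omega-z)}|f(x+z)-f(x)|\,dx\le CB|z|^\beta .\tag{12}$$

As $|f|\le B$, the Kolmogorov–Riesz theorem gives relative compactness in $L_1(\Omega)$, and hence in $L_q(\Omega)$ for $q<\infty$.

Now let

$$g(x)=b\sum_{j\ge1}t_j\cos(2\pi2^jx_1),\qquad t_j=2^{-j\beta/2},$$

with $b>0$ so small that $|g|\le1$. This function is Hölder continuous of order $\beta/2$. Take $z=2^{-j-1}e_1$, and integrate $g(x+z)-g(x)$ against $\cos(2\pi2^jx_1)$ over $\Omega'=\{x\in\Omega:x_1\le1/2\}$. By orthogonality, the result is $-bt_j/2$. Together with (12), this gives

$$2\|f-g\|_1\ge bt_j/2-CBt_j^2 .$$

The least $j$ with $CBt_j\le b/4$ yields $\|f-g\|_1\gtrsim1/B$.

c) Take $m=d$. The functions $\varphi(\lambda|\cdot|)*h$, with $\lambda>0$ and $h$ as in Lemma 2, span a dense subspace of $C(S)$. Indeed, suppose that a signed measure $\nu$ on $S$ annihilates them. Then $\nu*\varphi(\lambda|\cdot|)=0$, so $\hat\nu$ vanishes on the support of the Fourier transform of $\varphi(\lambda|\cdot|)$. The radial function $\varphi(|\cdot|)$ is bounded and not almost everywhere constant, so its transform is not supported at the origin. As $\lambda$ varies, these supports therefore cover $\mathbb R^d\setminus\{0\}$, and $\nu=0$.

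By Lemma 2 a), it remains to approximate differences $U_+-U_-$ with $U_\pm\in\mathcal C$. The constant $1$ lies in $\mathcal C$, as one sees by taking $c\notin S$ and $A\to0$. Apply Lemma 1 b) to the functions $1$, $U_+/B$, $U_-/B$ with weights $0$, $B$, $-B$. The resulting quotient

$$\frac{U_+-U_-}{1+(U_++U_-)/B}$$

tends uniformly to $U_+-U_-$ as $B\to\infty$. □

*Proof of Theorem 2:* a) Let $g\in\mathcal H^s$. Its Littlewood–Paley decomposition $g=\sum_{j\ge0}g_j$ satisfies $\sup|\nabla^ig_j|\lesssim2^{j(i-s)}$ for $0\le i\le d$. Multiplication by $g_j$ has norm $O(2^{-js})$ on $L_2(\mathbb R^d)$ and $O(2^{j(d-s)})$ on $H^d$. Since $0<\gamma<d$, interpolation gives norm $O(2^{j(\gamma-s)})$ on $H^\gamma$.

If $s>\gamma$, these norms are summable, and Lemma 4 applies to $g$ itself. If $s<\gamma$, Lemma 4 applies to $\sum_{j\le J}g_j$ whenever $C2^{J(\gamma-s)}\le B$, and this sum is uniformly within $O(2^{-Js})$ of $g$. Take the largest admissible $J$. If there is none, then $B$ is bounded by a constant and $f=0$ suffices.

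b) Let $a\in[\alpha,1)$ be such that (2) holds, $q>1/(1-a)$, and $s<\gamma_a:=(d+1)/2-a$. The exponent $p$ conjugate to $q$ is less than $1/a$. By (10), every network satisfies $\|D\|_p\lesssim D_*$.

Take $\Psi$ from Lemma 6. For a small constant $b$, the function $g=bN^{-s}\Psi$ lies in $\mathcal H^s$. For $f\in\mathcal F_1(B)$, (11) and Hölder's inequality give

$$\begin{aligned}N^{-s}D_*\lesssim\int gD\Psi&=\sum_iw_i\int u_i\Psi+\int(g-f)D\Psi\\&\lesssim\big(BN^{-\gamma_a}+\|f-g\|_q\big)D_* .\end{aligned}$$

Choose $N=\lceil CB^{1/(\gamma_a-s)}\rceil$ with $C$ large enough to absorb the first term on the right. Then

$$\mathcal E(B)\gtrsim B^{-s/(\gamma_a-s)}.$$

Every $a>\alpha$ close enough to $\alpha$ is admissible, and so is $a=\alpha$ if (2) holds for it. Together with a), this proves both assertions.

c) Condition (4) implies (2) with $a=\alpha$. For a node $u(x)=K(\lambda|x-c|^2)$, the chain rule and (4) give $|\partial_1^du(x)|\lesssim u(x)|x-c|^{-d}$. By (9), on $\Omega$ we have

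$$u\lesssim u_*(1+|x-c|^{-\alpha}),\qquad|\partial_1^du|\lesssim u_*(1+|x-c|^{-\alpha-d}).$$

Let $\eta=1/(2N)$ with an integer $N\ge d$, and let $\Delta^d$ be the $d$th forward difference with step $\eta e_1$. Use the first bound where $|x-c|\le2d\eta$, and the second elsewhere. With $\Omega'=\{x\in\Omega:x_1\le1/2\}$, this gives $\int_{\Omega'}|\Delta^du|\lesssim\eta^{d-\alpha}u_*$. Summing over the nodes of $f\in\mathcal F_d(B)$, we get

$$\int_{\Omega'}|\Delta^d(fD)|\lesssim B\eta^\gamma D_* .\tag{13}$$

For a small constant $b$, the function $g(x)=b\eta^s\cos(\pi x_1/\eta)$ lies in $\mathcal H^s$. Suppose that

$$\|f-g\|_1\le\frac{b\eta^s}{24(d+1)}.\tag{14}$$

Then $|f-g|>b\eta^s/4$ only on a subset of $\Omega$ of volume at most $1/(6(d+1))$. The set of $x\in\Omega'$ with $|g(x)|\ge b\eta^s/2$ has volume $1/3$. Hence, for $x$ in a subset of $\Omega'$ of volume at least $1/6$, the numbers $f(x+j\eta e_1)$, $0\le j\le d$, alternate in sign and have modulus at least $b\eta^s/4$.

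For such $x$, all terms of $\Delta^d(fD)(x)$ have the same sign, so $|\Delta^d(fD)(x)|\ge b\eta^sD_*/4$. By (13), $\eta^s\lesssim B\eta^\gamma$. This is false for $N=\lceil CB^{1/(\gamma-s)}\rceil$ with $C$ large. For this $N$, (14) fails for every $f\in\mathcal F_d(B)$. This gives the lower bound for $q=1$, and hence for all $q$. □

*Proof of Corollary 1:* Let $\alpha\ge m$ and $|X|\le Q$. Any fixed network in $\mathcal F_m(B)$ is eventually admissible, so the approximation error tends to zero by Theorem 1 a). By [8, Lemma 2 b)], for $\epsilon<1/4$ the admissible networks with $k$ nodes have empirical $L_1$ covering numbers at most

$$2^k\Big(\frac{4B}\epsilon+1\Big)^k\Big(\frac{16eB}{\epsilon K((R_n+Q)^2L_n)}\Big)^{2k(d^2+d+2)}.$$

For fixed $\epsilon$, the sum over $k\le k_n$ is $e^{o(n)}$. The squared loss is bounded and Lipschitz on the relevant range. By Pollard's inequality [7, Th. 9.1], the probability that empirical and true risk differ by more than a fixed amount for some admissible network is exponentially small in $n$. The Borel–Cantelli lemma gives strong consistency.

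If $\alpha<m$, take $X$ uniform on $\Omega$ and $Y=g(X)$, with $g$ from Theorem 1 b). □

*Proof of Corollary 2:* The hypotheses give (3) for $q=2$. The unrestricted minimax risk has order $n^{-2s/(2s+d)}$ (Stone [15]; see also [7]). These two facts give the lower bound.

For the upper bound, take a finite $n^{-s/(2s+d)}$-net of $\mathcal H^s$ in $L_2(\Omega)$, and approximate each of its elements to within $2\mathcal E(B)$ by a network in $\mathcal F_m(B)$. Among these networks, let $\hat f_n$ be the one closest to a rate-optimal estimate $\hat g_n$. For every $g\in\mathcal H^s$,

$$\|\hat f_n-g\|_2\le2\|\hat g_n-g\|_2+n^{-s/(2s+d)}+2\mathcal E(B).$$

Square and take expectations. □

## V. Conclusion

The weights of an NRBF network can be kept as small as the target exactly when the tail index of the kernel reaches the codimension of the thinnest available receptive fields. Below this threshold, we have determined the polynomial growth that the weights require.

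For elliptical fields, the upper bound of Theorem 2 is shown to be sharp only for $q>1/(1-\alpha)$. This always includes the uniform norm, but includes $L_2$ only for $\alpha<1/2$. The sharp exponent for smaller $q$ remains open, as do the rates for $s=\gamma$ and for $\alpha=0$. We have also not bounded the number of nodes in our constructions, or shown that least squares attains the rate of Corollary 2.
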